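# Φ-Sobolev Inequalities Are Necessary for Fast Convergence of the Unadjusted Langevin Algorithm and Proximal Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitra and Wibisono showed that the Unadjusted Langevin Algorithm (ULA) and the Proximal Sampler contract Φ-divergence when their stationary distributions satisfy a Φ-Sobolev inequality. We ask what inequality such contraction forces, and answer this whenever $1/\Phi''$ is concave, which includes KL divergence. If ULA contracts over any number of steps, then its biased limit satisfies the Φ-Sobolev inequality, and the known one-step rate is tight up to absolute constants for every smooth target. If the Proximal Sampler with step size $\eta$ contracts over any number of steps, then the target convolved with $\mathcal N(0,tI)$ satisfies the inequality for every $t>\eta$. This holds for arbitrary targets, with dimension-free constants whose exponential growth rate in the number of steps is optimal. It fails at $t=\eta$: one iteration can contract KL divergence by an arbitrarily large factor although both of its half-steps have contraction coefficient $1$.

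## 1 Introduction

Convergence guarantees for sampling algorithms usually begin with a functional inequality and end with the exponential decay of a divergence. For the Langevin diffusion, decay without a prefactor gives the inequality back by differentiation at time zero. An algorithm has no such derivative, and its first iterations may make almost no progress. We study whether its convergence nevertheless forces a functional inequality.

For a convex $\Phi$ with $\Phi(1)=0$ and distributions $\mu=g\pi$ and $\pi$ on $\mathbb R^d$, write
$$\mathsf D_\Phi(\mu\|\pi)=\mathbb E_\pi[\Phi(g)],\qquad \mathsf{FI}_\Phi(\mu\|\pi)=\mathbb E_\pi\big[\Phi''(g)\|\nabla g\|^2\big].$$
The *Φ-Sobolev constant* $\alpha_\Phi(\pi)$ is the largest $\alpha\ge0$ such that $2\alpha\,\mathsf D_\Phi(\mu\|\pi)\le\mathsf{FI}_\Phi(\mu\|\pi)$ for all $\mu$. For $\Phi(x)=x\log x$ we use the subscript $\mathsf{KL}$, so $\alpha_{\mathsf{KL}}$ is the log-Sobolev constant.

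**Definition 1.** The *loss* of $\mu$ along a Markov kernel $\mathbf Q$ is
$$\Delta_\Phi(\mu;\mathbf Q,\pi)=\mathsf D_\Phi(\mu\|\pi)-\mathsf D_\Phi(\mu\mathbf Q\|\pi\mathbf Q).$$
The *gap* $\mathsf G_\Phi(\mathbf Q,\pi)$ is the largest $G\in[0,1]$ such that $\Delta_\Phi(\mu;\mathbf Q,\pi)\ge G\,\mathsf D_\Phi(\mu\|\pi)$ whenever $\mathsf D_\Phi(\mu\|\pi)<\infty$.

Thus the gap is one minus the contraction coefficient. Any guarantee $\mathsf D_\Phi(\mu\mathbf Q^k\|\pi)\le Ce^{-ck}\mathsf D_\Phi(\mu\|\pi)$, valid for all $\mu$, makes $\mathsf G_\Phi(\mathbf Q^k,\pi)$ positive for some $k$.

Mitra and Wibisono [MW24] bound the gaps of ULA and the Proximal Sampler from below by Φ-Sobolev constants, and test tightness on Gaussian targets. We bound these gaps from above, for every target and every number of steps.

Throughout, $\Phi$ is *admissible*: it is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\Phi(1)=0$, $\Phi''>0$ and $1/\Phi''$ concave. Examples are $x\log x$ and $x^p-1$ for $1<p\le2$. This is the hypothesis of the results of Chafaï [Cha04] on which [MW24] relies, and we quote [MW24] only for such $\Phi$. Some restriction is needed: for squared Hellinger distance, far translates show that even the Gaussian has $\alpha_\Phi=0$.

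### 1.1 Unadjusted Langevin algorithm

For a target $\nu\propto e^{-f}$, let $\mathbf U$ be the kernel of
$$X_{k+1}=X_k-\eta\nabla f(X_k)+\sqrt{2\eta}\,Z_k,\qquad Z_k\sim\mathcal N(0,I).$$

**Theorem 1.** *Suppose $\nabla f$ is $L$-Lipschitz and $\nu^\eta$ is stationary for $\mathbf U$. Then for all $k\ge1$,*
$$\mathsf G_\Phi(\mathbf U^k,\nu^\eta)\le 12\,k\eta\,(1+\eta L)^{6k}\,\alpha_\Phi(\nu^\eta).$$
*If $\eta\le1/L$, then*
$$\tfrac25\,\eta\,\alpha_\Phi(\nu^\eta)\le\mathsf G_\Phi(\mathbf U,\nu^\eta)\le90\,\eta\,\alpha_\Phi(\nu^\eta).$$

The lower bound comes from [MW24]. Its hypothesis concerns the implicitly defined law $\nu^\eta$, and one might hope to avoid it. Theorem 1 shows that the hypothesis is equivalent to the conclusion, even if the conclusion is weakened by an arbitrary prefactor. We prove it in Section 3.

### 1.2 Proximal Sampler

Let $\nu$ be any probability measure on $\mathbb R^d$. Write $\mathcal N_t=\mathcal N(0,tI)$ and $\nu_t=\nu*\mathcal N_t$. The *forward step* $\mathbf P_\eta^+$ adds noise with law $\mathcal N_\eta$. The *backward step* $\mathbf P^-_\eta(y,\cdot)$ is the conditional law of $X\sim\nu$ given $X+\sqrt\eta Z=y$. The ideal Proximal Sampler [LST21, CCSW22] is $\mathbf P_\eta=\mathbf P_\eta^+\mathbf P_\eta^-$.

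Here contraction cannot force an inequality for $\nu$ itself, because the sampler mixes on bounded targets with disconnected support. It forces one for the smoothed target.

**Theorem 2.** *Let $\nu$ be arbitrary, $k\ge1$ and $0<\eta<s<t$. Put*
$$K=1+\Big(\frac{s+\eta}{s-\eta}\Big)^{2k-1}.$$
*Then*
$$\mathsf G_\Phi(\mathbf P_\eta^k,\nu)\le2K\,\mathsf G_\Phi(\mathbf P_s^+,\nu),\tag{1}$$
$$\mathsf G_\Phi(\mathbf P_\eta^k,\nu)\le\Big(1+\frac{2sK}{t-s}\Big)\mathsf G_\Phi(\mathbf P_t^-,\nu_t)\le\Big(1+\frac{2sK}{t-s}\Big)\,t\,\alpha_\Phi(\nu_t).\tag{2}$$
*In particular,*
$$\mathsf G_\Phi(\mathbf P_\eta^k,\nu)\le72\,k\eta\,\alpha_\Phi(\nu_{4k\eta}).\tag{3}$$

We prove this in Section 4. By (1), a single forward step of size $2k\eta$ has at least $1/17$ of the gap of $k$ full iterations. By (2), we can characterize when the sampler contracts.

**Corollary 1.** *Let $\eta_*=\inf\{t>0:\alpha_\Phi(\nu_t)>0\}$. If $\eta>\eta_*$, then $\mathsf G_\Phi(\mathbf P_\eta,\nu)>0$. If $\eta<\eta_*$, then $\mathsf G_\Phi(\mathbf P^k_\eta,\nu)=0$ for every $k$. For every $\eta>0$,*
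$$\tfrac14\,\eta\,\alpha_\Phi(\nu_{\eta/2})\le\mathsf G_\Phi(\mathbf P_\eta,\nu)\le36\,\eta\,\alpha_\Phi(\nu_{4\eta}).$$

A lower bound on the Hessian lets us remove the smoothing.

**Corollary 2.** *Suppose $\nu\propto e^{-f}$ with $f\in C^2$ and $\nabla^2f\succeq-LI$, where $L\ge0$. If $8k\eta L\le1$, then*
$$\mathsf G_\Phi(\mathbf P_\eta^k,\nu)\le296\,k\eta\,\alpha_\Phi(\nu).$$

So the lower bound $1-(1+\eta\alpha_\Phi(\nu))^{-2k}$ of [MW24, Theorem 2] is tight up to an absolute constant on every such target. For log-concave targets this covers all $k$ and $\eta$. Both corollaries are proved in Appendix C.

Neither the condition $t>\eta$ nor the growth in $k$ in Theorem 2 can be removed. By scaling, it suffices to show this for $\eta=1$.

**Theorem 3.** *Let $d=1$ and $\eta=1$.*

*(a) For every $\theta>0$ there is a target $\nu$ with $\mathsf G_{\mathsf{KL}}(\mathbf P_1,\nu)\ge1-\theta$ and*
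$$\mathsf G_{\mathsf{KL}}(\mathbf P_1^+,\nu)=\mathsf G_{\mathsf{KL}}(\mathbf P_1^-,\nu_1)=\alpha_{\mathsf{KL}}(\nu_1)=0.$$

*(b) For $t>1$, let $C_{k,t}$ be the smallest constant such that $\mathsf G_{\mathsf{KL}}(\mathbf P_1^k,\nu)\le C_{k,t}\,\alpha_{\mathsf{KL}}(\nu_t)$ for all $\nu$. Then*
$$\lim_{k\to\infty}C_{k,t}^{1/k}=\Big(\frac{t+1}{t-1}\Big)^2.$$

The analysis in [MW24] multiplies the contraction coefficients of the two half-steps. Part (a) shows that this product can miss convergence entirely. Theorem 2 shows that it detects the convergence after any increase in step size, however small. We prove Theorem 3 in Appendix D.

### 1.3 Related work

Sufficient conditions for contraction appear in [VW19, CCSW22, MW24]. The closest converse is due to Klartag and Ordentlich [KO24]. For *log-concave* $\nu$ and one forward step, they bound the chi-squared gap in terms of the Poincaré constant. Subject to a regularity conjecture, they do the same for KL and power divergences; see also [Wib25]. Their constants are better than ours in that setting. Theorem 2 needs no assumption on $\nu$ and covers backward steps and any number of iterations.

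For chi-squared divergence, a converse for the Proximal Sampler is elementary. The two half-steps are adjoint operators, and the spectral theorem handles powers. Neither argument is available for KL divergence. Indeed, Caputo, Chen, Gu and Polyanskiy [CCGP24] show that half-step, full-step and multi-step KL gaps are not comparable for general finite chains. Our examples are Gaussian-channel relatives of their birth-death chains, and Theorem 2 shows how Gaussian noise restores comparability. In a related direction, Salez [Sal26] derives entropy contraction from hypercontractivity and asks when regularity permits a converse.

Several of our tools are borrowed. We use the shifted composition rule and Rényi regularity bounds of Altschuler and Chewi [AC23]; the latter are dual to Harnack inequalities of the type introduced by Wang [Wan97]. Decomposing entropy along a mixture is standard, as in [CCN21]. Lemma 3(i) is a discrete analogue of Kuwada's bound on the Wasserstein speed of the heat flow [GKO13]. Lemma 1 adapts the integral-representation argument for operator convex functions in [CRS94].

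**Organization.** Section 2 collects background and two general lemmas. Sections 3 and 4 treat the two algorithms, and Section 5 discusses what remains open.

## 2 Preliminaries

Call $\mu=g\pi$ *regular* if $g$ is bounded and bounded away from zero. Applying a kernel to both measures preserves regularity. Clipping a density from above and below, at levels that preserve its mean, lowers $\mathsf{FI}_\Phi$ and approximates $\mathsf D_\Phi$. Together with lower semicontinuity of $\mathsf D_\Phi$, this shows that $\mathsf G_\Phi$ and $\alpha_\Phi$ can be computed on regular $\mu$. For $\alpha_\Phi$ we may also take $g$ smooth with bounded gradient.

We define $W_2$ through couplings, without moment assumptions, and write $\mathsf R_\lambda$ for Rényi divergence of order $\lambda$.

### 2.1 Known inequalities

**(F1)** The map $(x,v)\mapsto\Phi''(x)v^2$ is jointly convex. Suppose $m$ is $1/c$-strongly log-concave, or is a $\sqrt c$-Lipschitz image of a standard Gaussian. Then for positive $g$ of any mean [Cha04],
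$$\mathbb E_m\Phi(g)-\Phi(\mathbb E_mg)\le\frac c2\,\mathbb E_m\big[\Phi''(g)\|\nabla g\|^2\big].$$

**(F2)** Such an $m$ satisfies $W_2^2(m',m)\le2c\,\mathsf{KL}(m'\|m)$ for all $m'$ [Tal96, OV00].

**(F3)** We have $1-\mathsf G_\Phi(\mathbf P_u^+,\pi)\le(1+u\,\alpha_\Phi(\pi))^{-1}$ [MW24, Lemma 8]. For $\pi=\mathcal N(x,\eta I)$, this bound equals $\eta/(\eta+u)$.

**(F4)** For all $m,m',\pi$, the shifted chain rule [AC23, Theorem 3.1] gives
$$\mathsf{KL}(m*\mathcal N_u\|\pi*\mathcal N_u)\le\mathsf{KL}(m'\|\pi)+\frac{W_2^2(m,m')}{2u}.$$

**(F5)** We have $\alpha_\Phi(\pi*\mathcal N_u)\le1/u$. Indeed, a Φ-Sobolev inequality implies the Poincaré inequality with the same constant [Cha04], and each coordinate has variance at least $u$.

### 2.2 Comparing losses

We will compare losses separately for each input $\mu$. Such comparisons pass from KL divergence to every admissible $\Phi$.

**Lemma 1.** *Let $\mathbf A,\mathbf B,\mathbf C$ be Markov kernels and $M\ge0$. Suppose that*
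$$\Delta_{\mathsf{KL}}(\mu\mathbf A;\mathbf B,\pi\mathbf A)\le M\,\Delta_{\mathsf{KL}}(\mu;\mathbf C,\pi)$$
*for all regular $\mu$. Then the same holds for $\Delta_\Phi$, with $2M$ in place of $M$.*

The next lemma bounds the loss along a channel by the loss along the *reversal* of a longer channel.

**Lemma 2.** *Let $X\to Y\to V$ be a Markov chain in $\mathbb R^d$ with $X\sim\pi_0$, $V\sim\pi$ and kernels $\mathbf A,\mathbf B$. Suppose that for some $c,\beta>0$ and all $x,y,y',m$ and $\lambda>1$,*
$$W_2^2(m,\mathbf A(x,\cdot))\le2c\,\mathsf{KL}(m\|\mathbf A(x,\cdot)),\qquad\mathsf R_\lambda(\mathbf B(y',\cdot)\|\mathbf B(y,\cdot))\le\frac{\lambda\beta}2\|y-y'\|^2.$$
*Let $\mathbf T$ be the conditional law of $X$ given $V$. Then for all regular $\mu=g\pi$,*
$$\Delta_{\mathsf{KL}}(\mu\mathbf T;\mathbf A,\pi_0)\le c\beta\,\Delta_{\mathsf{KL}}(\mu;\mathbf T,\pi).$$

These lemmas are proved in Appendices A and B. Reversed channels are useful because their losses are controlled by Fisher information. We have $\mu\mathbf T=h\pi_0$ with $h(X)=\mathbb E[g(V)\mid X]$. If the law of $V$ given $X=x$ satisfies (F1) with constant $C$ for every $x$, then
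$$\Delta_\Phi(\mu;\mathbf T,\pi)=\mathbb E\big[\Phi(g(V))-\Phi(h(X))\big]\le\frac C2\,\mathsf{FI}_\Phi(\mu\|\pi).\tag{4}$$

## 3 Converse Along ULA

### 3.1 Proof outline

By (4), contraction of the time-reversed chain would give the Φ-Sobolev inequality. ULA is generally not reversible, so our hypothesis concerns the wrong direction of time. We run the chain for $2k$ steps and use Lemma 2 to turn contraction over the first $k$ steps into contraction of the reversal of all $2k$.

### 3.2 Proof of Theorem 1

Put $\ell=1+\eta L$ and $c_n=2\eta\sum_{i=0}^{n-1}\ell^{2i}$. The map $x\mapsto x-\eta\nabla f(x)$ is $\ell$-Lipschitz. Two runs from the same point, with noises $z$ and $z'$, therefore satisfy
$$\|X_n-X_n'\|\le\sqrt{2\eta}\sum_{i<n}\ell^{n-1-i}\|z_i-z_i'\|\le\sqrt{c_n}\,\|z-z'\|.$$
Hence $\mathbf U^n(x,\cdot)$ satisfies (F1) and (F2) with constant $c_n$.

By [AC23, Theorem 3.2], if a kernel is $\ell$-Lipschitz in $W_\infty$ and has the one-step Rényi bound $a\|y-y'\|^2$, then it has the $k$-step bound $a\|y-y'\|^2/\sum_{i<k}\ell^{-2i}$. For $\mathbf U$ we can take $a=\lambda\ell^2/(4\eta)$, which gives
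$$\mathsf R_\lambda(\mathbf U^k(y',\cdot)\|\mathbf U^k(y,\cdot))\le\frac{\lambda\,\ell^{2k}}{2c_k}\|y-y'\|^2.$$
Thus Lemma 2 applies with $\pi_0=\pi=\nu^\eta$, $\mathbf A=\mathbf B=\mathbf U^k$ and $c\beta=\ell^{2k}$.

Write $G=\mathsf G_\Phi(\mathbf U^k,\nu^\eta)$. For regular $\mu$, Lemmas 1 and 2 yield
$$G\,\mathsf D_\Phi(\mu\mathbf T\|\nu^\eta)\le\Delta_\Phi(\mu\mathbf T;\mathbf U^k,\nu^\eta)\le2\ell^{2k}\Delta_\Phi(\mu;\mathbf T,\nu^\eta).$$
Add $G\,\Delta_\Phi(\mu;\mathbf T,\nu^\eta)$ to both sides. Using $G\le1$ and (4), we obtain
$$G\,\mathsf D_\Phi(\mu\|\nu^\eta)\le(1+2\ell^{2k})\,\frac{c_{2k}}2\,\mathsf{FI}_\Phi(\mu\|\nu^\eta).$$
So $G\le(1+2\ell^{2k})c_{2k}\,\alpha$, where $\alpha=\alpha_\Phi(\nu^\eta)$. The factor multiplying $\alpha$ is at most $12k\eta\ell^{6k}$. When $k=1$ and $\ell\le2$, it is at most $90\eta$.

For $\eta\le1/L$, [MW24, Lemma 5] gives $\mathsf G_\Phi(\mathbf U,\nu^\eta)\ge2\alpha\eta/(\ell^2+2\alpha\eta)$. Since $\nu^\eta$ is a convolution with $\mathcal N_{2\eta}$, (F5) bounds the denominator by $5$. ∎

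## 4 Converse Along Proximal Sampler

The main task is to compare $k$ iterations with one larger forward step. If that forward step loses little entropy, then (F4) says that entropy can be lowered substantially only by moving far in $W_2$. On the other hand, the smoothed iterates can move only by losing entropy. These two constraints combine into a Grönwall inequality.

### 4.1 Backward step

**Lemma 3.** *Let $\rho$ be regular with respect to $\nu$ and let $\rho'=\rho\mathbf P_\eta$. Let $b=\mathsf{KL}(\rho*\mathcal N_\eta\|\nu_\eta)-\mathsf{KL}(\rho'\|\nu)$ be the loss in the backward step. Then:*

*(i) $W_2^2(\rho*\mathcal N_\eta,\rho'*\mathcal N_\eta)\le2\eta b$.*

*(ii) For all $u\ge\eta$, $\ \mathsf{KL}(\rho*\mathcal N_u\|\nu_u)\le\mathsf{KL}(\rho'\|\nu)+\eta b/u$.*

*Proof.* Draw $Y\sim\rho*\mathcal N_\eta$ and $X'\sim\mathbf P^-_\eta(Y,\cdot)$. Let $m_x$ be the law of $Y$ given $X'=x$. Expand the KL divergence of the law of $(X',Y)$ from $\nu(dx)\,\mathcal N(x,\eta I)(dy)$ by the chain rule, in both orders. This gives
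$$b=\int\mathsf{KL}(m_x\|\mathcal N(x,\eta I))\,\rho'(dx).$$
The two measures in (i) are the $\rho'$-mixtures of $m_x$ and of $\mathcal N(x,\eta I)$. So (i) follows from (F2) and the joint convexity of $W_2^2$.

For (ii), add independent noise with law $\mathcal N_{u-\eta}$ to $Y$. Data processing and the chain rule give
$$\mathsf{KL}(\rho*\mathcal N_u\|\nu_u)\le\mathsf{KL}(\rho'\|\nu)+\int\mathsf{KL}(m_x*\mathcal N_{u-\eta}\|\mathcal N(x,uI))\,\rho'(dx).$$
By (F3), the integral is at most $\eta b/u$. ∎

### 4.2 Comparison with a forward step

**Lemma 4.** *With $s$ and $K$ as in Theorem 2, every regular $\mu$ satisfies*
$$\Delta_{\mathsf{KL}}(\mu;\mathbf P_\eta^k,\nu)\le K\,\Delta_{\mathsf{KL}}(\mu;\mathbf P_s^+,\nu).$$

*Proof.* Put $r=\eta/s$, $q=(1+r)/(1-r)$ and $\Delta=\Delta_{\mathsf{KL}}(\mu;\mathbf P_s^+,\nu)$. Let $\rho_j=\mu\mathbf P_\eta^j$ and $H_j=\mathsf{KL}(\rho_j\|\nu)$. Define $a_j\ge0$ and $S_j$ by
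$$a_j^2=\mathsf{KL}(\rho_{j-1}*\mathcal N_\eta\|\nu_\eta)-H_j,\qquad S_j=a_1+\dots+a_j,\qquad S_0=0.$$
By data processing, $\sum_{i\le j}a_i^2\le H_0-H_j$.

*Step 1: bounding loss by distance.* Let $\eta\le u<s$. Convolution does not increase $W_2$, so Lemma 3(i) and the triangle inequality give
$$W_2(\mu*\mathcal N_u,\rho_{j-1}*\mathcal N_u)\le\sqrt{2\eta}\,S_{j-1}.$$
Apply (F4) to these two measures, with reference $\nu_u$ and noise variance $s-u$. Then apply Lemma 3(ii). Since $\mathsf{KL}(\mu*\mathcal N_s\|\nu_s)=H_0-\Delta$, we obtain
$$H_0-H_j\le\Delta+\frac{\eta\,a_j^2}u+\frac{\eta\,S_{j-1}^2}{s-u}.\tag{5}$$

Call step $j$ *long* if $a_j>rS_j$. For a long step we may choose $u=sa_j/S_j$, letting $u\uparrow s$ if $S_{j-1}=0$. This gives
$$H_0-H_j\le\Delta+rS_j^2.\tag{6}$$
If step $j$ is not long, then $a_j^2\le ra_jS_j\le r(S_j^2-S_{j-1}^2)$. Induction on $j$, using (6) at the long steps, now shows that for all $j$,
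$$\sum_{i\le j}a_i^2\le\Delta+rS_j^2.\tag{7}$$

*Step 2: bounding distance.* Since $q-1=2r/(1-r)$, Young's inequality gives
$$S_i^2-S_{i-1}^2=2a_iS_{i-1}+a_i^2\le(q-1)S_{i-1}^2+\frac{1+r}{2r}\,a_i^2.$$
Sum over $i\le j$, insert (7), and move $\frac{1+r}2S_j^2$ to the left. Using $q^2-1=4r/(1-r)^2$, we get
$$S_j^2\le\frac{q\Delta}r+(q^2-1)\sum_{i<j}S_i^2.$$
By induction, $rS_j^2\le q^{2j-1}\Delta$ for all $j$.

*Step 3: the last iteration.* If step $k$ is long, (6) completes the proof. Otherwise $a_k\le\frac r{1-r}S_{k-1}$, and (5) with $u=\eta$ gives
$$H_0-H_k\le\Delta+\frac{rS_{k-1}^2}{(1-r)^2}\le\Delta+q^2rS_{k-1}^2\le(1+q^{2k-1})\Delta.\qquad∎$$

### 4.3 Proof of Theorem 2

Inequality (1) follows from Lemma 4 and Lemma 1, with $\mathbf A$ the identity.

For (2), apply Lemma 2 with $\pi_0=\nu$, $\mathbf A=\mathbf P_s^+$ and $\mathbf B=\mathbf P_{t-s}^+$. Here $c=s$, $\beta=1/(t-s)$ and $\mathbf T=\mathbf P_t^-$. Together with Lemma 4, this gives, for $\mu$ regular with respect to $\nu_t$,
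$$\Delta_{\mathsf{KL}}(\mu\mathbf P_t^-;\mathbf P_\eta^k,\nu)\le\frac{sK}{t-s}\,\Delta_{\mathsf{KL}}(\mu;\mathbf P_t^-,\nu_t).$$
Write $G=\mathsf G_\Phi(\mathbf P_\eta^k,\nu)$. By Lemma 1,
$$G\,\mathsf D_\Phi(\mu\|\nu_t)=G\,\Delta_\Phi(\mu;\mathbf P_t^-,\nu_t)+G\,\mathsf D_\Phi(\mu\mathbf P_t^-\|\nu)\le\Big(1+\frac{2sK}{t-s}\Big)\Delta_\Phi(\mu;\mathbf P_t^-,\nu_t).$$
This is the first inequality in (2). The second follows from (4) with $C=t$, which shows that for every $t>0$,
$$\mathsf G_\Phi(\mathbf P_t^-,\nu_t)\le t\,\alpha_\Phi(\nu_t).\tag{8}$$

Finally, take $s=2k\eta$ and $t=4k\eta$. Then $K=1+(1+\frac2{2k-1})^{2k-1}\le1+e^2$, and $4(3+2e^2)<72$ gives (3). ∎

## 5 Discussion

Uniform contraction is governed by a Φ-Sobolev inequality for both algorithms: that of the biased limit for ULA, and that of a smoothed target for the Proximal Sampler. These statements concern bounds relative to the initial divergence that hold for all initial laws. They do not exclude fast convergence from a restricted class of starts.

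We have not determined the best dependence on $k$ in Theorem 1. The examples in Theorem 3 are atomic, and Corollary 2 excludes the behavior in part (a) when $\nabla^2f\succeq-I/(8\eta)$. It would be interesting to identify the weakest regularity that excludes it.

## A Proof of Lemma 1

The function $\omega=1/\Phi''$ is positive and concave on $(0,\infty)$. It therefore has the form
$$\omega(x)=a+bx+\int_0^\infty\min(x,c)\,n(dc),$$
with $a,b\ge0$ and $n=-\omega''\ge0$. Replace $\min(x,c)$ by $xc/(x+c)$ to obtain $\tilde\omega$. Then $\omega/2\le\tilde\omega\le\omega$, and $\tilde\omega$ is a nonzero complete Bernstein function.

The reciprocal of such a function is a Stieltjes function [SSV12, Theorem 7.3]. That is, it equals $a'/x+b'+\int\sigma(dc)/(x+c)$, with $a',b'\ge0$ and a measure $\sigma$ satisfying $\int\sigma(dc)/(1+c)<\infty$. Substituting $\theta=1/(1+c)$, we get a finite measure $m$ with
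$$\frac1{\tilde\omega(x)}=\int_{[0,1]}\frac{m(d\theta)}{1-\theta+\theta x}.$$

Define $\Phi_\theta$ by $\Phi_\theta(1)=\Phi_\theta'(1)=0$ and $\Phi_\theta''(x)=1/(1-\theta+\theta x)$. For $\theta>0$,
$$\mathsf D_{\Phi_\theta}(\mu\|\pi)=\theta^{-2}\,\mathsf{KL}(\theta\mu+(1-\theta)\pi\,\|\,\pi).$$
Kernels commute with mixtures, so the hypothesis holds for $\Phi_\theta$ with the same constant $M$. All densities involved take values in one compact subinterval of $(0,\infty)$. We may therefore pass to $\theta=0$ and integrate, and the hypothesis holds for $\Psi=\int\Phi_\theta\,m(d\theta)$.

Finally, $\Phi''\le\Psi''\le2\Phi''$. Data processing for the convex functions $\Psi-\Phi$ and $2\Phi-\Psi$ gives $\Delta_\Phi\le\Delta_\Psi\le2\Delta_\Phi$ for every input and kernel. The lemma follows. ∎

## B Proof of Lemma 2

Let $\varphi(Y)=\mathbb E[g(V)\mid Y]$, $h(X)=\mathbb E[g(V)\mid X]$ and $\hat h(Y)=\mathbb E[h(X)\mid Y]$. Both $\hat h$ and $\varphi$ are densities with respect to the law of $Y$, so $\mathbb E[\hat h\log(\hat h/\varphi)]\ge0$. Therefore
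$$\Delta_{\mathsf{KL}}(\mu\mathbf T;\mathbf A,\pi_0)=\mathbb E\Big[h(X)\log\frac{h(X)}{\hat h(Y)}\Big]\le\mathbb E\Big[h(X)\log\frac{h(X)}{\varphi(Y)}\Big].\tag{9}$$

Write $\mathbf B_y=\mathbf B(y,\cdot)$, $m_y=g\mathbf B_y/\varphi(y)$ and $b(y)=\mathsf{KL}(m_y\|\mathbf B_y)$. The Donsker–Varadhan inequality, applied to $(\lambda-1)\log(d\mathbf B_{y'}/d\mathbf B_y)$, gives
$$\mathsf{KL}(m_{y'}\|\mathbf B_y)\le\frac\lambda{\lambda-1}\,b(y')+\mathsf R_\lambda(\mathbf B_{y'}\|\mathbf B_y).$$
Applying it again to $\log g$, and using $\int\log g\,dm_{y'}=\log\varphi(y')+b(y')$, we get
$$\log\varphi(y)\ge\int\log g\,dm_{y'}-\mathsf{KL}(m_{y'}\|\mathbf B_y)\ge\log\varphi(y')-\frac{b(y')}{\lambda-1}-\frac{\lambda\beta}2\|y-y'\|^2.\tag{10}$$

Fix $x$. Let $p=\mathbf A(x,\cdot)$ and $p'=\varphi p/h(x)$, and set $a=\mathsf{KL}(p'\|p)$ and $\bar b=\int b\,dp'$. Integrate (10) over an optimal coupling of $y\sim p$ and $y'\sim p'$. Since $W_2^2(p,p')\le2ca$ and $\int\log\varphi\,dp'=\log h(x)+a$, we find
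$$\log h(x)-\int\log\varphi\,dp\le(\lambda c\beta-1)\,a+\frac{\bar b}{\lambda-1}.$$
For $\lambda=1+1/(c\beta)$, the right side equals $c\beta(a+\bar b)$. Moreover,
$$h(x)(a+\bar b)=\mathbb E\Big[g(V)\log\frac{g(V)}{h(x)}\,\Big|\,X=x\Big].$$
The $\pi_0$-average of this quantity is $\Delta_{\mathsf{KL}}(\mu;\mathbf T,\pi)$. Substituting in (9) proves the lemma. ∎

## C Proofs of the Corollaries

**Proof of Corollary 1.** For $0<u<\eta$, we have $\mathbf P_\eta=\mathbf P_u^+\mathbf P_{\eta-u}^+\mathbf P_\eta^-$. Apply (F3) to the middle factor and data processing to the others:
$$\mathsf G_\Phi(\mathbf P_\eta,\nu)\ge\frac{(\eta-u)\,\alpha_\Phi(\nu_u)}{1+(\eta-u)\,\alpha_\Phi(\nu_u)}.$$
This proves the claim for $\eta>\eta_*$. With $u=\eta/2$ and (F5), it also gives the stated lower bound. If $\eta<\eta_*$, use (2) with $\eta<s<t<\eta_*$. The stated upper bound is (2) with $k=1$, $s=2\eta$ and $t=4\eta$, for which $K=4$. ∎

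**Proof of Corollary 2.** We may assume $G=\mathsf G_\Phi(\mathbf P_\eta^k,\nu)>0$. Put $t=4k\eta$, so that $tL\le1/2$. Let $X\sim\nu$ and $Y=X+\sqrt tZ$. Take a smooth regular density $h$ with bounded gradient, and let $\hat h(Y)=\mathbb E[h(X)\mid Y]$.

Each conditional law of $X$ given $Y$ is $1/(2t)$-strongly log-concave. By (F1),
$$\mathsf D_\Phi(h\nu\|\nu)\le t\,\mathsf{FI}_\Phi(h\nu\|\nu)+\mathsf D_\Phi(\hat h\nu_t\|\nu_t).$$
Run the Langevin diffusions for the conditional laws at $y$ and $y'$ with the same Brownian motion. Their distance $D$ obeys $D'\le-D/(2t)+\|y-y'\|/t$. Hence the two laws are within $2\|y-y'\|$ in $W_\infty$, and
$$\|\nabla\hat h(Y)\|\le2\,\mathbb E\big[\|\nabla h(X)\|\,\big|\,Y\big].$$
The joint convexity in (F1) now gives $\mathsf{FI}_\Phi(\hat h\nu_t\|\nu_t)\le4\,\mathsf{FI}_\Phi(h\nu\|\nu)$. Combining these bounds with (3),
$$\frac1{\alpha_\Phi(\nu)}\le2t+\frac4{\alpha_\Phi(\nu_t)}\le\frac{296\,k\eta}G.\qquad∎$$

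## D Proof of Theorem 3

Throughout this appendix, $Z\sim\mathcal N(0,1)$.

### D.1 Part (a)

Fix $\tau\in(0,1/4)$, and choose $M\ge1$ with $\Pr(Z>M-1)\le\tau$. Starting from $x_0=0$ and $w_0=1$, define
$$d_n=x_{n-1}+\frac{2n}\tau\log\Big(1+\frac8{w_{n-1}}\Big),\qquad x_n=x_{n-1}+d_n,\qquad w_n=w_{n-1}e^{-d_n^2/2-Md_n}.$$
Let $\nu$ put mass $p_n=w_n/\sum_mw_m$ at $x_n$. The construction gives $d_n\to\infty$ and
$$x_n\le2d_n,\qquad e^{-d_n}\le\min(\tau,w_{n-1}),\qquad p_n\le\tau p_{n-1},\qquad w_n/2\le p_n\le w_n.$$

*The full step contracts.* Write $P(m,n)$ for the transition probabilities. Given the observation $x_n+Z$, the posterior odds of $x_n$ against $x_{n-1}$ are $e^{d_n(Z-M)}$. Hence $P(n,n)\le\Pr(Z>M-1)+e^{-d_n}\le2\tau$ for $n\ge1$. By reversibility, $P(m,n)\le p_n/p_m$.

Let $\mu$ have density $1+v_n$, so that $\sum_np_nv_n=0$ and $|v_n|\le1/p_n$. Then $\mu\mathbf P_1$ has density $1+v_m'$, where $v'_m=\sum_nP(m,n)v_n$. Using $|v_0|\le\sum_{n>0}(p_n/p_0)|v_n|$ when $m=0$, we obtain for every $m$
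$$|v_m'|\le2\tau|v_m|+\max_{n<m}|v_n|+2\sum_{n>m}\frac{p_n}{p_m}|v_n|,\tag{11}$$
where an empty maximum is zero.

Let $J(v)=|v|\log(1+|v|)$. This function is convex and satisfies $J(3v)\le9J(v)$, so $J(a+b+c)\le3(J(a)+J(b)+J(c))$. Also,
$$\tfrac12J(v)\le(1+v)\log(1+v)-v\le2J(v)\qquad(v\ge-1).\tag{12}$$
Put $E=\sum_np_nJ(v_n)$. We apply $J$ to each term on the right of (11) and sum against $p_m$.

The first term contributes at most $2\tau E$, by convexity. So does the second, because $\sum_{m>n}p_m\le2\tau p_n$. For the third, use Jensen's inequality with weights $2^{m-n}$, and note that $2^{n-m+1}p_n/p_m\le\lambda_n:=4p_n/p_{n-1}\le1$. Its contribution is at most
$$\sum_{n\ge1}2n\,p_n|v_n|\log(1+\lambda_n|v_n|).$$
The ratio $\log(1+\lambda_nv)/\log(1+v)$ is nondecreasing in $v>0$, because $z\mapsto\log(1-\lambda_n+\lambda_ne^z)$ is convex and vanishes at $0$. For $v\le1/p_n$, the ratio is therefore at most
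$$\frac{\log(1+4/p_{n-1})}{\log(1+1/p_n)}\le\frac{\log(1+8/w_{n-1})}{d_n^2/2}\le\frac\tau n.$$
So the third term also contributes at most $2\tau E$. Altogether $\sum_mp_mJ(v_m')\le18\tau E$, and (12) gives $\mathsf G_{\mathsf{KL}}(\mathbf P_1,\nu)\ge1-72\tau$. Choose $\tau\le\theta/72$.

*The forward step has no gap.* Take $\mu=\delta_{x_n}$. Its divergence is $\log(1/p_n)\ge d_n^2/2$, and its loss is
$$\mathbb E\log\sum_m\frac{w_m}{w_n}\,e^{Z^2/2-(Z+x_n-x_m)^2/2}.$$
The terms with $m\ge n$ sum to at most $2e^{Z^2/2}$. For $m<n$ we have $d_n\le x_n-x_m\le2d_n$, so those terms sum to at most $2e^{d_n(M+1+2|Z|)}$. The loss is thus $O(d_n)$, and its ratio to the divergence tends to $0$.

*The backward step has no gap.* Let $I_n=[x_n+M+1,\infty)$. The Gaussian tail bound gives
$$\nu_1(I_n)\le e^{-(d_n+M+1)^2/2}+2p_n\le4p_n.$$
Let $u(y)=\min\{1,(y-x_n-M-1)_+\}$ and $\mu\propto u^2\nu_1$. Then $\int u^2\,d\nu_1\ge p_n\Pr(Z>M+2)$. Since $\mu$ is supported on $I_n$,
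$$\mathsf{KL}(\mu\|\nu_1)\ge\log\frac1{4p_n}\to\infty,\qquad\mathsf{FI}_{\mathsf{KL}}(\mu\|\nu_1)\le\frac{16}{\Pr(Z>M+2)}.$$
Hence $\alpha_{\mathsf{KL}}(\nu_1)=0$, and the backward gap vanishes by (8). ∎

### D.2 Part (b)

Put $q=(t+1)/(t-1)$. Letting $k\to\infty$ and then $s\uparrow t$ in (2) gives $\limsup_kC_{k,t}^{1/k}\le q^2$. It remains to show that $C_{k,t}\ge tq^{2k-2}/4$.

Fix $k$ and $t$, and let $R\to\infty$. Let $\nu$ have atoms at $x_0=0$ and $x_j=Rq^{j-1}$ for $1\le j\le k$. Writing $d_j=x_j-x_{j-1}$, choose their masses so that
$$p_j/p_{j-1}=\exp(d_j^2/2+R^{3/2}).$$

*The gap tends to one.* Condition on the observation $x_j+Z$. The posterior odds of any earlier atom $x_i$ against $x_j$ are at most $(p_i/p_j)e^{Z^2/2}$, which tends to $0$. If $j<k$, the odds of $x_{j+1}$ against $x_j$ are $\exp(R^{3/2}+d_{j+1}Z)$, which tends to $\infty$. With probability $1-o(1)$, the chain therefore moves strictly right until it reaches $x_k$, and then stays there through step $k$.

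Thus $\mathbf P_1^k$ is a mixture of kernels that gives weight $1-o(1)$ to the constant kernel $\delta_{x_k}$. Joint convexity of KL divergence implies $\mathsf G_{\mathsf{KL}}(\mathbf P_1^k,\nu)\to1$.

*The log-Sobolev constant is small.* For $j\ge2$, the choice of $q$ gives $d_j^2=(x_j^2-x_{j-1}^2)/t$. Consequently
$$p_1\le e^{-(x_k^2-R^2)/(2t)},\qquad p_0\le e^{-x_k^2/(2t)}.$$
For $y\in[-R-1,-R]$, let $T_j(y)=p_je^{-(y-x_j)^2/(2t)}$. Then $T_0,T_1\le e^{-x_k^2/(2t)}$. For $j\ge2$,
$$T_j/T_{j-1}=\exp(R^{3/2}+yd_j/t)\le e^{-cR^2}$$
for some $c>0$ and all large $R$. On this interval, therefore, $\nu_t(y)=O(e^{-x_k^2/(2t)})$ and
$$|(\log\nu_t)'(y)|=\frac1t\left|\frac{\sum_jx_jT_j(y)}{\sum_jT_j(y)}-y\right|\le\frac{2R+2}t.$$

Fix a bounded density on a unit interval whose Fisher information on $\mathbb R$ is finite, and let $\mu$ be its translate to $[-R-1,-R]$. Then
$$\alpha_{\mathsf{KL}}(\nu_t)\le\frac{\mathsf{FI}_{\mathsf{KL}}(\mu\|\nu_t)}{2\,\mathsf{KL}(\mu\|\nu_t)}\le\frac{(2R/t+O(1))^2}{x_k^2/t-O(1)}\longrightarrow\frac4{tq^{2k-2}}.$$
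This gives the required lower bound on $C_{k,t}$. ∎
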